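# Overfitted Moment Estimators of a Population Spectral Distribution and Their Spurious Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract** The method of moments fits $r$ atoms to the estimated moments of a population spectral distribution (PSD). We study its exact, unregularized solution when $r$ is too large. We assume that $p/n\to c$, that the innovations are i.i.d. with a smooth density and all moments, that the spectrum is regular and has no outliers, and that $r$ is at most a small power of $n$. Our main result is an oracle inequality for the fitted Stieltjes transform at a fixed point outside the convex hull of the population spectrum. Up to a power of $r$, the error is bounded in probability by a quantity that decreases with $r$. For a PSD of finite order, the rate $1/n$ survives up to that factor. For a PSD with a continuous part, every order $\log n\ll r=n^{o(1)}$ gives an error of at most $n^{-\omega+o_P(1)}$, where $\omega$ is a harmonic measure. This exponent is exact when $\omega<1$. We also find the limiting distribution of the atoms as $r\to\infty$. It is an equilibrium measure carried by the population spectrum and an explicit curve in the complex plane.

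**Keywords** Christoffel function • Covariance matrix • Equilibrium measure • Hankel determinant • Moment estimator • Overfitting • Population spectral distribution

## 1 Introduction

Let $H_p$ be the distribution of the eigenvalues of a $p\times p$ covariance matrix $\Sigma_p$. When $p$ is comparable to the sample size $n$, the moments of $H_p$ can be estimated at rate $1/n$. Bai, Chen and Yao [1] turn such estimates $\hat\gamma_j$ into an estimate of $H_p$ by solving

$$\sum_{i=1}^r\hat w_i\hat a_i^{\,j}=\hat\gamma_j,\qquad j=0,\dots,2r-1.\tag{1}$$

They prove asymptotic normality when $r$ is the true number of atoms, called the order. Qin and Li [12] reduce the bias of the $\hat\gamma_j$. The order can be selected [3] or tested [11]. Kong and Valiant [10] allow many moments, but match them only approximately, under a positivity constraint.

In motivating their order test, Qin and Li [12] remark that too large an order should do little harm, because the larger model contains the true one. For the solution of (1) this is not evident. The population Hankel matrix is then singular, or exponentially ill-conditioned if the PSD is continuous. The equations fit the noise exactly, and their solution need not be real. We therefore ask: *where do the extra atoms go, and what do they do to the estimate?*

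Both answers involve the compact set

$$K=\{u\in\mathbb C:\varphi(u)\ge1\},\qquad \varphi(u)=c\int\frac{t^2}{|u-t|^2}\,dH(t),$$

where $c=\lim p/n$ and $H=\lim H_p$. Under the assumptions of Sect. 2, and for $r\gg\log n$ up to a small power of $n$, almost all atoms approach the curve $\partial K$. Nevertheless, the fit regularizes itself. For a continuous PSD, orders far beyond the appearance of complex atoms can be more accurate, by a power of $n$, than orders that stop short of it.

The closest statistical result we know is that of Deitmar [5]. Under weaker distributional assumptions, he estimates the Stieltjes transform of $H_p$ at rate $n^{\epsilon-1}$ in a region outside $K$. He also points out that the Marčenko–Pastur equation gives no direct access to the inside. Our results show that the solution of (1) reaches inside $K$, and give its exact error exponent there.

The fitted transform is a Padé approximant, and its spurious poles are known as Froissart doublets. For rational functions with added noise, and for pure noise, see [2, 6, 7]. For functions with branch points, Costin, Dunne and Meynig [4] find that the approximants break down at an order proportional to the logarithm of the noise level. Beyond that order they observe growing arcs of spurious poles numerically. We determine both the pole distribution and the accuracy after breakdown, for the dependent noise that a sample covariance matrix produces.

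Section 2 defines the estimators and states the oracle inequality. Section 3 derives the rates and the law of the atoms. Section 4 gives examples, Sect. 5 contains remarks, and all proofs are in Sect. 6.

## 2 Moment Estimators of Growing Order

Let $S_n=n^{-1}\sum_{j=1}^n\mathbf x_j\mathbf x_j^{\top}$ have empirical spectral distribution $F_n$, and put $c_n=p/n$. Given a series $G(x)=x^{-1}+O(x^{-2})$ at infinity, set $u=1/G$. Define a linear functional $L_G$ on polynomials by $L_G(1)=1$ and

$$x=u+c_n\sum_{j\ge1}L_G(t^j)\,u^{1-j}.\tag{2}$$

This is the moment recursion of [1, 12] in generating-function form. Let

$$G_n(x)=\frac{1-c_n}{x}+c_n\int\frac{dF_n(y)}{x-y},\qquad u_n=1/G_n .$$

Define $G_0$ and $u_0$ in the same way from the Marčenko–Pastur law $F^{c_n,H_p}$. The Marčenko–Pastur equation says that $L_{G_0}(f)$ equals $L(f):=\int f\,dH_p$. Our moment estimators are $\hat\gamma_j=\hat L(t^j)$, where

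$$\hat L=L_{\hat G},\qquad \hat G=G_n+\frac{b}{2n}\,\frac{u_n''}{u_n'},\qquad b\in\{0,1\}.\tag{3}$$

The choice $b=0$ gives the estimators of [1]. The choice $b=1$ gives those of [12] with one correction step, since the bias coefficients in [12, Eq. (8)] have generating function $-u''/(2u')$. All our results hold for both choices.

Write $\hat D(j)=\det(\hat\gamma_{i+l})_{0\le i,l\le j}$, with $\hat D(-1)=1$. If $\hat D(j-1)\ne0$, there is a unique monic polynomial $q_j$ of degree $j$ with $\hat L(q_jP)=0$ whenever $\deg P<j$. If $\hat D(r-1)\ne0$ and $q_r$ has simple zeros, then (1) has a unique complex solution up to relabelling. Its atoms are the zeros of $q_r$. We compare

$$\hat s_r(z)=\sum_{i=1}^r\frac{\hat w_i}{\hat a_i-z}\qquad\text{with}\qquad s_p(z)=\int\frac{dH_p(t)}{t-z}.$$

**Assumption (a)** $c_n\to c\in(0,\infty)$.

**Assumption (b)** The $\mathbf x_j$ are the columns of $\Sigma_p^{1/2}W$. The entries of $W$ are i.i.d. from a fixed law with mean zero, variance one and all moments finite. This law has density $e^{-U}$, with $U\in C^2(\mathbb R)$ and $U''$ bounded.

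**Assumption (c)** $H_p\to H$ weakly. The support $E\subset(0,\infty)$ of $H$ is a finite union of points and compact intervals, and contains the eigenvalues of $\Sigma_p$. Let $E_0$ be the union of its nondegenerate intervals, which may be empty. For some $\kappa>0$ and all large $n$, every interval $J\subset E_0$ with $|J|\ge n^{-\kappa}$ has $H_p(J)\ge\kappa|J|$.

**Assumption (d)** The support $\mathcal S_n$ of the continuous part of $F^{c_n,H_p}$ is regular in the sense of [9, Definition 2.7], uniformly in $n$. That is, its edges stay away from zero and from each other, $G_0$ at each edge stays away from the reciprocals of the population eigenvalues, and the density is bounded below at any fixed distance from the edges inside $\mathcal S_n$.

Assumption (b) includes normal data and does not fix the fourth moment. For $c\ne1$, Assumption (d) holds if $E$ is an interval on which $H$ has a density bounded above and below. It also holds for $c\neq1$ if $E$ is finite and no two limiting sample clusters just touch [9, Examples 2.8 and 2.9].

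Let $I$ be the convex hull of $E$. Define $\varphi_n$ and $K_n$ like $\varphi$ and $K$, with $(c_n,H_p)$ in place of $(c,H)$. Writing $\|P\|_B=\sup_B|P|$, put

$$\|P\|_*^2=\int|P|^2\,dH_p+\frac1n\|P\|_{K_n}^2,\qquad 
\Lambda_r(z)=\min\{\|P\|_*^2:\deg P\le r,\ P(z)=1\}.$$

Polynomials may have complex coefficients. Thus $\Lambda_r$ is the Christoffel function of $H_p$ with a penalty for growth on $K_n$.

**Theorem 1** *There are absolute constants $\varepsilon_0,A>0$ with the following property. Suppose that (a)–(d) hold, that $2\le r=r_n\le n^{\varepsilon_0}$, and that $z\in\mathbb C\setminus I$ is fixed. For large $n$, (1) almost surely has a unique solution up to relabelling. Moreover:*

(i) *The fitted transform satisfies*
$$|\hat s_r(z)-s_p(z)|=O_P(r^A)\,\{\Lambda_r(z)+n^{-1}\}.$$

(ii) *Both $\max_i|\hat w_i|/\Lambda_{r-1}(\hat a_i)$ and $\max_i\Lambda_{r-1}(\hat a_i)/|\hat w_i|$ are $O_P(r^A)$.*

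(iii) *With the minimum taken over monic $T$ of degree $r$,*
$$\|q_r\|_*=O_P(r^A)\min_T\|T\|_*,\qquad \frac{\|q_r\|_*^2}{|q_r(z)|^2}=O_P(r^A)\,\Lambda_r(z).$$

The function $\Lambda_r$ is nonincreasing in $r$. Apart from the factor $r^A$, adding atoms therefore never worsens the bound in (i). Part (iii) gives the reason: $q_r$ nearly solves two penalized minimization problems, although (1) contains no penalty and uses no knowledge of $E$ or $K$.

## 3 Rates of Convergence and the Law of the Atoms

For a PSD of finite order, Theorem 1 makes the remark of Qin and Li precise.

**Theorem 2** *Suppose that (a)–(d) hold, that $E$ has $k$ points, and that $k<r\le n^{\varepsilon_0}$. For an absolute constant $A$ and each fixed $z\notin I$,*

$$|\hat s_r(z)-s_p(z)|=O_P(r^A/n),\qquad \sum_{i=1}^r|\hat w_i|\operatorname{dist}(\hat a_i,E)^2=O_P(r^A/n).$$

Now let $E_0\ne\emptyset$. The set $E$ lies in the interior of $K$ (Lemma 1). Let $\omega$ be the continuous function that equals $0$ on $E_0$, equals $1$ outside $\operatorname{int}K$, and is harmonic on $\operatorname{int}K\setminus E_0$. It is positive off $E_0$. Let $g_{E_0}$ be the Green function of $\mathbb C\setminus E_0$ with pole at infinity, and put

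$$\theta^*=\max_K g_{E_0}.$$

**Theorem 3** *Suppose that (a)–(d) hold, that $E_0\ne\emptyset$, and that $z\notin I$ is fixed.*

(i) *If $r/\log n\to\infty$ and $\log r/\log n\to0$, then*
$$|\hat s_r(z)-s_p(z)|\le n^{-\omega(z)+o_P(1)},$$
*with equality if $\omega(z)<1$.*

(ii) *Let $z$ be real with $\omega(z)<1$. If $r\ge2$ and $\limsup 2\theta^*r/\log n<1$, then, with probability tending to one,*
$$|\hat s_r(z)-s_p(z)|\ge n^{-g_{E_0}(z)/\theta^*}.$$

The maximum principle gives $g_{E_0}(z)/\theta^*\le\omega(z)$ in (ii). The inequality is strict unless $g_{E_0}=\theta^*$ on the whole boundary of the component of $\operatorname{int}K$ containing $z$. Outside that case, the large orders in (i) beat the small orders in (ii) by a power of $n$.

The next theorem locates the atoms. Write $\mu_B$ for the logarithmic equilibrium measure of a compact set $B$. For $0\le\theta<\infty$, let $\mu_\theta$ be the unique probability measure on $K$ that minimizes

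$$\iint\log\frac1{|u-v|}\,d\mu(u)\,d\mu(v)+2\theta\,\mu(K\setminus E_0).$$

Set $\mu_\infty=\mu_{E_0}$, and note that $\mu_0=\mu_K$ is carried by $\partial K$.

**Theorem 4** *Suppose that (a)–(d) hold, $r\to\infty$ and $r\le n^{\varepsilon_0}$. Let $\hat\nu_r=r^{-1}\sum_i\delta_{\hat a_i}$.*

(i) *If $E_0=\emptyset$, then $\hat\nu_r\to\mu_K$ weakly in probability.*

(ii) *If $E_0\ne\emptyset$ and $\log n/(2r)\to\theta\in[0,\infty]$, then $\hat\nu_r\to\mu_\theta$ weakly in probability. The limit is carried by $E_0\cup\partial K$. It equals $\mu_{E_0}$ if $\theta\ge\theta^*$, and it gives positive mass to $\partial K\setminus\mathbb R$ if $\theta<\theta^*$.*

Thus a positive fraction of the atoms moves away from the real line once $r$ exceeds $\log n/(2\theta^*)$ by a constant factor.

## 4 Examples

**The identity.** If $\Sigma_p=I_p$ and $c\ne1$, then $K$ is the disc with centre $1$ and radius $\sqrt c$. For $r\to\infty$ as in Theorem 4, the atoms become uniformly distributed on its boundary. By Theorem 2, those outside a fixed neighbourhood of $1$ have total absolute weight $O_P(r^A/n)$.

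**Order two.** If $H=w_1\delta_{a_1}+w_2\delta_{a_2}$, then $\partial K$ is a quartic curve. Minimizing $\varphi$ between $a_1$ and $a_2$ shows that it consists of two disjoint ovals exactly when

$$c<c^*=\frac{(a_2-a_1)^2}{\{(w_1a_1^2)^{1/3}+(w_2a_2^2)^{1/3}\}^3}.$$

For the model $0.5\delta_1+0.5\delta_4$ of [12], $c^*\approx0.413$. Assumption (d) holds for $c\notin\{c^*,1\}$.

**The precision matrix when $p>n$.** Let $H=U(1,25)$, as in Model 4 of [12], with the eigenvalues placed at its quantiles. Let $c>1$. Then $S_n$ is singular, and $\varphi(0)=c$ puts the origin inside $K$, so $0<\omega(0)<1$. For $\log n\ll r=n^{o(1)}$,

$$\Big|\sum_{i=1}^r\frac{\hat w_i}{\hat a_i}-\frac1p\operatorname{tr}\Sigma_p^{-1}\Big|=n^{-\omega(0)+o_P(1)}.$$

The estimator is real, because the atoms and weights come in conjugate pairs. Since $\varphi(25+d)>\varphi(1-d)$ for $d>0$, the set $K$ extends further to the right of $E$ than to the left. Hence $g_{E_0}$ is not constant on $\partial K$, and $\omega(0)>g_{E_0}(0)/\theta^*$. Here overfitting strictly improves the rate.

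## 5 Conclusions and Remarks

Under (a)–(d), a heavily overfitted solution of (1) is far from a probability distribution, since most of its atoms are complex. It remains an accurate rule for evaluating the Stieltjes transform off $I$. For a PSD with a continuous part, the same exponent holds throughout $\log n\ll r=n^{o(1)}$, so the order needs no tuning.

The exponent $\omega(z)$ is that of the two-constants theorem, which governs analytic continuation of inexact data; see Trefethen [16]. We prove that it is exact for this estimator when $\omega(z)<1$. We do not prove a minimax lower bound over all estimators.

The error bounds hold in probability at a fixed point, since $\hat s_r$ has poles near $\partial K$. The constants $A$ and $\varepsilon_0$ are not optimized, and we make no claim about small samples. Spiked models, discrete innovations and $c=1$ are not covered.

## 6 Proofs

The central step is to differentiate $\hat D(j)/\hat D(j-1)$ with respect to the data. Its gradient controls the size of $q_j^2$ on $K_n$. A polynomial in the data is unlikely to be much smaller than its gradient, and this produces the penalty in $\|\cdot\|_*$.

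### 6.1 Preliminaries

Constants $A$ are absolute, while constants $C$ may depend on the model and on $z$. Both may change from line to line. We write $Y\lesssim Y'$ if $Y\le Z_nr^AY'$ on events of probability tending to one, where $(Z_n)$ is tight and does not depend on the polynomials or indices involved. We choose $\varepsilon_0$ so small that $r^An^{-1/2}\to0$ for each of the finitely many exponents that occur. A term that is $\lesssim Y/n$ can then be absorbed into $Y$.

Put $N=2r+1$, and let $B^\rho$ be the closed $\rho$-neighbourhood of $B$. The gradient $\nabla$ is taken in $W$ and measured in Frobenius norm. In $\nabla\hat L(f)$, the polynomial $f$ is held fixed.

If every component of a compact set $B$ has diameter at least $1/C$, the Bernstein–Walsh inequality and the Hölder bound for the Green function of a continuum give

$$\|P\|_{B^\rho}\le\exp(C\sqrt\rho\,\deg P)\,\|P\|_B.\tag{4}$$

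Take $\rho=r^{-2}$ and $\deg P\le N$. Cauchy's estimate and the maximum principle on discs of radius $\rho$ yield, for all $\zeta\in\mathbb C$,

$$\|P'\|_B\le Cr^2\|P\|_B,\qquad \|P\|_B\le Cr^2\|(t-\zeta)P\|_B.\tag{5}$$

If $B$ is a union of intervals, it follows that $|P|\ge\|P\|_B/2$ on a subinterval of length $r^{-2}/C$. So Assumption (c) gives

$$\|P\|_{E_0}^2\le Cr^2\int|P|^2dH_p\qquad\text{if } r=n^{o(1)}.\tag{6}$$

We use two results of Knowles and Yin [9, Appendix A and Theorem 3.12]. Under (a)–(d), the density on $\mathcal S_n$ is at least a constant times the square root of the distance to the nearest edge. Also, on an event $\mathcal R$ of probability tending to one, each nonzero eigenvalue of $S_n$ is within $n^{-1/2}$ of the corresponding quantile of $F^{c_n,H_p}$.

On $\mathcal R$, a subinterval of $\mathcal S_n$ of length $r^{-2}/C$ therefore has $F_n$-mass at least a constant times $r^{-3}$. Since $\nabla\operatorname{tr}g(S_n)=2n^{-1}\Sigma_p^{1/2}g'(S_n)\Sigma_p^{1/2}W$, we obtain on $\mathcal R$, for $\deg g\le N$,

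$$\|\nabla\operatorname{tr}g(S_n)\|^2\ge C^{-1}\int x|g'(x)|^2dF_n(x)\ge C^{-1}r^{-3}\|g'\|_{\mathcal S_n}^2.\tag{7}$$

**Lemma 1** (i) *For some $\rho>0$ and all large $n$, $E^\rho\subset K\cap K_n$, and every component of $K$ or $K_n$ meets $E$. The complement of $K$ is connected. We have $K_n\to K$ in Hausdorff distance, and each compact subset of $\operatorname{int}K$ eventually lies in $K_n$. For every polynomial $f$,*

$$\|f\|_{K_n}\le C\|f'\|_{K_n}+C\int|f|\,dH_p.\tag{8}$$

(ii) *For $x\notin\mathcal S_n$, put $d=\operatorname{dist}(x,\mathcal S_n)$. Then $|u_0(x)-x|\le C$, $|u_0'(x)|\ge1/2$ and $\operatorname{dist}(u_0(x),K_n)\ge d/2$. If $d\le1$, also $\operatorname{dist}(u_0(x),K_n)\le Cd^{1/3}$.*

*Proof.* (i) For small fixed $\rho$ and large $n$, (c) gives $H_p[t-\rho,t+\rho]\ge\kappa\rho$ for all $t\in E$. Hence $\varphi_n,\varphi\ge1/(C\rho)>2$ on $E^\rho$.

Both functions decrease strictly in $|\operatorname{Im}u|$ and are strictly convex on each component of $\mathbb R\setminus E$. So any point of $K_n$ or $K$ can be joined to $E$ by a vertical segment followed by a real one, along which the function increases. It also follows that $\mathbb C\setminus K$ is connected, that $\partial K\cap\mathbb R$ is finite, and that $K$ is the closure of $\operatorname{int}K=\{\varphi>1\}$.

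Off $E^\rho$ we have $\varphi_n\to\varphi$ uniformly, which gives the convergence claims. Each component of $E$ has $H_p$-mass bounded below, so it contains a point where $|f|\le C\int|f|dH_p$. Integrating $f'$ from these points proves (8).

(ii) By Silverstein and Choi [15], $u_0$ maps $\mathbb C\setminus\mathcal S_n$ conformally onto $\mathbb C\setminus K_n$, with inverse

$$X(u)=u+c_n\int t\,dH_p+c_n\int\frac{t^2}{u-t}\,dH_p.$$

Indeed, $\operatorname{Im}X(u)=(1-\varphi_n(u))\operatorname{Im}u$, and their criterion $X'(u)>0$ for real $u$ reads $\varphi_n(u)<1$. If $c_n<1$, then $u_0(0)=0$. By continuity, $X(\partial K_n)=\mathcal S_n$.

Put $e_u(t)=\sqrt{c_n}\,t/(u-t)$, so that

$$X(u)-X(v)=(u-v)\Big(1-\int e_ue_v\,dH_p\Big).$$

Suppose $\varphi_n(u),\varphi_n(v)\le1$. Cauchy–Schwarz bounds the last factor by $2$ in modulus and gives $|X(u)-u|\le C$. This proves the first three claims. For bounded $u,v$, the real part of that factor is at least $\frac12\int|e_u-e_{\bar v}|^2dH_p\ge|u-\bar v|^2/C$. Taking $v\in\partial K_n$ with $X(v)$ nearest to $x$ proves the last claim. ∎

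In particular, (4) and (5) apply to $K$ and $K_n$.

### 6.2 The Size of the Noise

The next lemma is a standard resolvent estimate. We include its proof because we need the dependence on $\operatorname{Im}x$.

**Lemma 2** *For nonreal $x$ in a bounded set, $\mathbb E|G_n(x)-G_0(x)|\le Cn^{-1}|\operatorname{Im}x|^{-A}$.*

*Proof.* Let $\eta=\operatorname{Im}x>0$, and write $\prec$ for a bound in modulus up to a factor $C\eta^{-A}$. Put

$$y_j=\mathbf x_j/\sqrt n,\quad R=(x-S_n)^{-1},\quad R_j=(x-S_n+y_jy_j^\top)^{-1},\quad b_j=(1-y_j^\top R_jy_j)^{-1}.$$

Then $R-R_j=b_jR_jy_jy_j^\top R_j$ and $G_n=(nx)^{-1}\sum_j b_j$. We have $|b_j|\le|x|/\eta$, and this remains true if the quadratic form is replaced by its mean over $y_j$. For deterministic $M$, $\operatorname{Var}(y_j^\top My_j)\le C\|M\|^2/n$.

Let $\|B\|\prec1$. In $\operatorname{tr}B(R-R_j)=b_jy_j^\top R_jBR_jy_j$, replacing both quadratic forms by their means over $y_j$ costs $\prec n^{-1/2}$ in $L^2$. The Efron–Stein inequality gives $\operatorname{Var}\operatorname{tr}BR\prec1$, and likewise for $R_1$. Thus $\operatorname{Var}G_n\prec n^{-2}$, while $b_1$ and $y_1^\top BR_1y_1$ have variances $\prec n^{-1}$.

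Let $m=\mathbb EG_n$. Then $\mathbb Eb_1=xm$ and $-\operatorname{Im}m\ge\eta/C$, so $B=(x-xm\Sigma_p)^{-1}$ has norm $\prec1$. From $R-B=R(S_n-xm\Sigma_p)B$ we get

$$\mathbb E\operatorname{tr}(R-B)=n\,\mathbb E[(b_1-xm)\,y_1^\top BR_1y_1]+xm\,\mathbb E\operatorname{tr}\Sigma_pB(R_1-R)\prec1.$$

Since $m=(1-c_n)/x+n^{-1}\mathbb E\operatorname{tr}R$, this says that $X(1/m)-x\prec1/n$. If this difference is at most $\eta/2$ in modulus, then $m=G_0(X(1/m))$, and so $m-G_0(x)\prec1/n$. Otherwise $n\prec1$, and the trivial bound $2/\eta$ suffices. ∎

**Lemma 3** *Simultaneously for all polynomials $f$ of degree at most $N$,*

$$|\hat L(f)-L(f)|\lesssim n^{-1}\|f\|_{K_n},\tag{9}$$

$$n^{-1}\|f'\|_{K_n}\lesssim\|\nabla\hat L(f)\|.\tag{10}$$

*Proof.* Let $\delta=\delta_0r^{-6}$ with $\delta_0$ small and fixed. Put $\Omega_j=\{x:\operatorname{dist}(x,\mathcal S_n)\ge j\delta\}$ and $\Gamma=\partial\Omega_4$. The contour $\Gamma$ has bounded length.

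On $\mathcal R$, the function $\Delta=G_n-G_0$ is holomorphic on $\Omega_1$, since any poles at zero cancel. It is $O(x^{-2})$ at infinity. By Lemma 2, the area integral of $|n\Delta|^{1/(2A)}$ over a fixed disc has bounded expectation. The sub-mean inequality on discs of radius $\delta$, followed by the maximum principle, gives $(1+|x|^2)|\Delta|\lesssim1/n$ on $\Omega_2$.

Hence $u_n=u_0/(1+u_0\Delta)$ satisfies $|u_n-u_0|\lesssim1/n$ on $\Omega_2$. Lemma 1 and Cauchy's estimates give $|u_n'|\ge1/4$ and $|u_n''|\lesssim1$ on $\Omega_3$. Also $u_n''/u_n'=O(x^{-3})$ at infinity. Put $\hat\Delta=\hat G-G_0$ and $v_s=1/(G_0+s\hat\Delta)$ for $0\le s\le1$. These functions are holomorphic on $\Omega_3$, where

$$(1+|x|^2)|\hat\Delta|\lesssim1/n,\qquad |v_s-u_0|\lesssim1/n.\tag{11}$$

Now vary $G$ in (2) at fixed $x$, with a dot denoting the variation. Since $\dot u=-u^2\dot G$, we find $\dot G=c_nu'\sum_j\dot L_G(t^j)u^{-j-1}$. Integration over a large circle gives

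$$c_n\dot L_G(f)=\frac1{2\pi\mathrm i}\oint f(u(x))\,\dot G(x)\,dx.\tag{12}$$

In particular,

$$c_n(\hat L-L)(f)=\int_0^1\frac1{2\pi\mathrm i}\oint_\Gamma f(v_s)\hat\Delta\,dx\,ds.$$

On $\Gamma$, Lemma 1 and (11) give $\operatorname{dist}(v_s,K_n)\le Cr^{-2}$. So (4) proves (9).

For (10), put $\hat u=1/\hat G$, and let $[\,\cdot\,]$ denote the polynomial part at infinity. Set $\phi=[f\circ\hat u]$. By (3), the variation of $\hat G$ is $\dot G_n-\frac b{2n}\{(u_n^2\dot G_n)'/u_n'\}'$. It is $O(x^{-2})$, so $f\circ\hat u$ may be replaced by $\phi$ in (12). Two integrations by parts then give

$$\nabla\hat L(f)=\frac1p\nabla\operatorname{tr}g(S_n),\qquad g=\phi-\frac b{2n}\big[u_n^2(\phi'/u_n')'\big],$$

with $g$ held fixed.

For $y\in\mathcal S_n$, the polynomial parts are given by $[\psi](y)=\frac1{2\pi\mathrm i}\oint_\Gamma\psi(x)(x-y)^{-1}dx$. Cauchy's estimates and (4) show that $\|g'-\phi'\|_{\mathcal S_n}\lesssim n^{-1}\|\phi'\|_{\mathcal S_n}$. Thus $\|\phi'\|_{\mathcal S_n}\le2\|g'\|_{\mathcal S_n}$.

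For $\zeta\in K_n$, Lemma 1 and (11) give $|\hat u-\zeta|\ge\delta$ on $\Omega_3$. Starting from a large circle, we may therefore write

$$f'(\zeta)=\frac1{2\pi\mathrm i}\oint\frac{f'(\hat u)\hat u'}{\hat u-\zeta}\,dx=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\phi'}{\hat u-\zeta}\,dx.$$

Hence $\|f'\|_{K_n}\lesssim\|g'\|_{\mathcal S_n}$, and (7) completes the proof. ∎

### 6.3 Anti-concentration

By (2) and (3), $\hat\gamma_j$ equals $\{1-b\,j(j-1)/(2n)\}\,p^{-1}\operatorname{tr}S_n^j$ plus a polynomial in the lower traces. It has degree $2j$ in $W$. For large $n$, the first $N$ traces are algebraically independent and the leading coefficients are nonzero. So every nonzero polynomial in $\hat\gamma_1,\dots,\hat\gamma_N$ is almost surely nonzero.

This applies to $\hat D(j)$ and $\hat D_z(j)=\det(\hat\gamma_{i+l+1}-z\hat\gamma_{i+l})_{0\le i,l\le j}$ for $j\le r$. It also applies to the discriminant of $\hat D(r-1)q_r$. Indeed, none of these vanishes at the moments of a probability density on an interval that avoids $z$. This proves the existence and uniqueness in Theorem 1.

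The next lemma is modelled on Kane's strong anti-concentration inequality for Gaussian polynomials [8]. We replace Gaussian rotations by small shifts along gradients of spectral statistics.

**Lemma 4** *Consider at most $Cr$ nonzero polynomials $\Pi$ in $\hat\gamma_1,\dots,\hat\gamma_N$, with deterministic complex coefficients and degree at most $Cr^2$ in $W$. Then*

$$\max_\Pi\frac{\|\nabla\Pi\|}{|\Pi|}\lesssim1,\qquad \max_i\frac{\|\nabla\hat a_i\|}{1+|\hat a_i|^2}\lesssim1.$$

*Proof.* Let $\Xi(W)$ be the set of the vectors $\nabla\Pi/\Pi$ and $\nabla\hat a_i/(1+|\hat a_i|^2)$.

*Step 1: lines.* We claim that, for almost every $W$, every real matrix $V$ and every $M>0$,

$$\operatorname{Leb}\Big\{s\in\mathbb R:\max_{\xi\in\Xi(W+sV)}|V\cdot\xi|>M\Big\}\le Cr^A/M.\tag{13}$$

A polynomial of degree $d$ in $s$ has logarithmic derivative at most $d$ divided by the distance to its zeros. This handles the vectors $\nabla\Pi/\Pi$.

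For the atoms, let $Q(a,s)$ be $\hat D(r-1)q_r(a)$ evaluated at $W+sV$. It is a polynomial of degree $d\le Cr^2$. Except at finitely many $s$, it has $r$ simple zeros $a_i(s)$. Fix $y\in\mathbb R$. Each pair $(i,s)$ with $\operatorname{Re}a_i(s)=y$ and $\operatorname{Re}a_i'(s)\ne0$ gives a distinct nondegenerate real solution $(v,s)$ of

$$\operatorname{Re}Q(y+\mathrm iv,s)=\operatorname{Im}Q(y+\mathrm iv,s)=0.$$

By Bézout's theorem there are at most $d^2$ such pairs. A change of variables gives

$$\int\sum_i\frac{|\operatorname{Re}a_i'|}{1+(\operatorname{Re}a_i)^2}\,ds\le\pi d^2.$$

The same holds for imaginary parts, and Markov's inequality proves (13).

*Step 2: shifts.* Choose real polynomials $g_1,\dots,g_N$ of degree at most $N$ whose derivatives are orthonormal in $L^2(\mathcal S_n,dx)$. By (5), $\|g_j'\|_{\mathcal S_n}\le Cr$. Let $\chi$ be a smooth function on $\mathbb R$ that equals one within distance $\delta$ of $\mathcal S_n$, vanishes beyond distance $2\delta$, and satisfies $|\chi'|\le C/\delta$. Define

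$$V_j(W)=2n^{-1}\Sigma_p^{1/2}(\chi g_j')(S_n)\Sigma_p^{1/2}W.$$

Put $Y=\Sigma_p^{1/2}W/\sqrt n$. Then $V_j$ is $n^{-1/2}\Sigma_p^{1/2}$ times an off-diagonal block of the function $2y(\chi g_j')(y^2)$ applied to $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Consequently

$$\|V_j\|\le Cr^A,\qquad \|DV_j\|_{\rm op}\le Cr^A/n,\qquad \|DV_j\|_{\rm HS}\le Cr^A,$$

where the last bound uses that $W$ has $np\le Cn^2$ entries.

For $0\le s\le1$, the map $W\mapsto W_s=W+sV_j(W)$ is thus a diffeomorphism. Let $\mathbf U(W)$ be the sum of $U$ over the entries of $W$. The relative entropy of the law of $W_s$ with respect to that of $W$ is

$$\mathbb E\{\mathbf U(W_s)-\mathbf U(W)-\log\det(\mathrm{Id}+sDV_j)\}\le Cs^2r^A.$$

Here the terms linear in $s$ cancel by integration by parts, and the remainder is bounded using $|U''|\le C$. By Pinsker's inequality, the two laws are within $Csr^A$ in total variation.

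*Step 3: conclusion.* Let $M\ge1$, and take $s$ uniform on $[0,M^{-1/2}]$ and independent of $W$. Apply (13) with $V=V_j(W)$, and note that $\|V_j(W_s)-V_j(W)\|\le Cr^A/n$. Transfer the resulting event from $W_s$ to $W$, and take a union bound over $j$. With probability at least $1-Cr^AM^{-1/2}$,

$$|V_j\cdot\xi|\le M+Cr^An^{-1}\|\xi\|\qquad\text{for all }j\le N\text{ and }\xi\in\Xi(W).$$

On $\mathcal R$ we have $V_j=\nabla\operatorname{tr}g_j(S_n)$, so each $\xi$ is a combination $\sum_j\alpha_jV_j$. By (7), $\sum_j|\alpha_j|\le Cr^A\|\xi\|$. Therefore

$$\|\xi\|^2=\sum_j\bar\alpha_j\,V_j\cdot\xi\le Cr^A\|\xi\|\,(M+n^{-1}\|\xi\|),$$

and $\|\xi\|\le Cr^AM$. Taking $M$ to be a large multiple of a suitable power of $r$ proves the lemma. ∎

### 6.4 Proof of Theorem 1

Let $m(t)$ be $1$ or $t-\zeta$ with $|\zeta|\lesssim1$. Let $P$ and $T$ have degree at most $r$. By (9),

$$|\hat L(mPT)|\lesssim\|P\|_*\|T\|_*.\tag{14}$$

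We use the following implication three times. Suppose that a number $h$ satisfies

$$\|\nabla\hat L(mP^2)\|\lesssim|h|,\qquad \int|P|^2dH_p\lesssim|h|+n^{-1}\|P\|_{K_n}^2.\tag{15}$$

Then $\|P\|_*^2\lesssim|h|$. Indeed, (5), (8) and (10) give

$$\|P\|_{K_n}^2\lesssim\|mP^2\|_{K_n}\lesssim\|(mP^2)'\|_{K_n}+\int|P|^2dH_p\lesssim n|h|+n^{-1}\|P\|_{K_n}^2,$$

and the last term can be absorbed. Below, $\bar P$ denotes the polynomial with conjugated coefficients. Since $K_n$ is symmetric, $\|\bar P\|_{K_n}=\|P\|_{K_n}$.

*First claim of (iii).* For $j\le r$, put $h_j=\hat L(q_j^2)=\hat D(j)/\hat D(j-1)$. Any variation of the monic polynomial $q_j$ has degree less than $j$, so it is orthogonal to $q_j$. Thus $\nabla h_j=\nabla\hat L(q_j^2)$. Lemma 4 gives the first condition in (15). The second follows from (9), because $q_j$ is real. Hence

$$\|q_j\|_*^2\lesssim|h_j|,\qquad j\le r.\tag{16}$$

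For monic $T$ of degree $r$, we have $|h_r|=|\hat L(q_rT)|\lesssim\|q_r\|_*\|T\|_*$. So $\|q_r\|_*\lesssim\|T\|_*$.

*Second claim of (iii).* Let $v$ be the monic polynomial of degree $r$ with $\hat L((t-z)vP)=0$ for $\deg P<r$. Put

$$h=\hat L((t-z)v^2)=\hat D_z(r)/\hat D_z(r-1).$$

As before, Lemma 4 gives the first condition in (15) for $P=v$ and $m=t-z$. Orthogonality also gives $h=\hat L((t-z)v\bar v)$. The second condition then follows from (9) and

$$\Big|\int(t-z)|v|^2dH_p\Big|\ge\operatorname{dist}(z,I)\int|v|^2dH_p.$$

So $\|v\|_*^2\lesssim|h|=|\hat L((t-z)vq_r)|$, and (14) yields $\|v\|_*\lesssim\|q_r\|_*$.

Division by $t-z$ shows that $\hat L(vP)=P(z)\hat L(v)$ for $\deg P\le r$. In particular $h_r=q_r(z)\hat L(v)$, so $q_r(z)\ne0$. If $P(z)=1$, then

$$\frac{\|q_r\|_*^2}{|q_r(z)|}\lesssim\frac{|h_r|}{|q_r(z)|}=|\hat L(vP)|\lesssim\|q_r\|_*\|P\|_*.$$

Minimizing over $P$ proves the claim.

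*Part (i).* Put

$$P_z=q_r/q_r(z),\qquad f_z(t)=\frac{1-P_z(t)^2}{t-z}.$$

The polynomial $f_z$ has degree $2r-1$ and equals $1/(t-z)$ at every atom. By (1), $\hat s_r(z)=\hat L(f_z)$, so

$$\hat s_r(z)-s_p(z)=-\int\frac{P_z^2}{t-z}\,dH_p+(\hat L-L)(f_z).\tag{17}$$

By (5) and (9), the last term is $\lesssim n^{-1}(1+\|P_z\|_{K_n}^2)$ in modulus. The error is therefore $\lesssim\|P_z\|_*^2+n^{-1}$, and (iii) applies.

*Part (ii).* Let $\ell_i$ be the Lagrange polynomial of degree $r-1$ for the atom $\hat a_i$. By (1), $\hat L(t\ell_iq_j)=\hat a_i\hat L(\ell_iq_j)$ for $j<r$. Hence

$$\hat a_i\ell_i=\sum_{j<r}\hat L(t\ell_iq_j)\,q_j/h_j.$$

Taking norms and using (14) and (16) gives $|\hat a_i|\lesssim1$.

Differentiating (1) gives, for fixed $f$ of degree at most $2r-1$,

$$\nabla\hat L(f)=\sum_j\{f(\hat a_j)\nabla\hat w_j+\hat w_jf'(\hat a_j)\nabla\hat a_j\}.\tag{18}$$

Thus $\nabla\hat L((t-\hat a_i)\ell_i^2)=\hat w_i\nabla\hat a_i$, whose norm is $\lesssim|\hat w_i|$ by Lemma 4. The set of atoms is closed under conjugation, so $\hat L(\ell_i\bar\ell_i)$ is either $\hat w_i$ or $0$. By (9), both conditions in (15) hold, and $\|\ell_i\|_*^2\lesssim|\hat w_i|$. In particular $\Lambda_{r-1}(\hat a_i)\lesssim|\hat w_i|$.

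Conversely, if $\deg P<r$ and $P(\hat a_i)=1$, then

$$|\hat w_i|=|\hat L(\ell_iP)|\lesssim|\hat w_i|^{1/2}\|P\|_*.$$

Hence $|\hat w_i|\lesssim\Lambda_{r-1}(\hat a_i)$. ∎

### 6.5 Proofs of Theorems 2 and 3

From now on, $\pi_E$ is the monic polynomial with simple zeros at the isolated points of $E$. The potential theory used in this subsection can be found in [13].

*Proof of Theorem 2.* Testing with $\pi_E/\pi_E(\zeta)$ gives, for $\zeta\notin E$,

$$\Lambda_r(\zeta)\le\Lambda_{r-1}(\zeta)\le\frac C{n|\pi_E(\zeta)|^2}\le\frac C{n\operatorname{dist}(\zeta,E)^2}.$$

Both claims follow from Theorem 1. ∎

*Proof of Theorem 3(i), upper bound.* It suffices to show that $\Lambda_r(z)\le n^{-\omega(z)+o(1)}$.

Suppose first that $z\notin K$. Since $\mathbb C\setminus K$ is connected, there is a polynomial $P_0$ with $P_0(z)=1$ and $\|P_0\|_K<1$. A power of $P_0$ of degree $O(\log n)$ gives $\Lambda_r(z)\le1/n$.

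Now let $z\in K$, and fix $\epsilon>0$. Write $\Psi_\sigma(\zeta)=\int\log|\zeta-t|\,d\sigma(t)$. The function $\omega$ is subharmonic in $\operatorname{int}K$, with a finite Riesz measure $\sigma$ on $E_0$. So $\Psi_\sigma$ is continuous, and $\omega-\Psi_\sigma$ is continuous on $K$ and harmonic inside. By the Walsh–Lebesgue theorem, this difference is within $\epsilon$ of $\operatorname{Re}T$ on $K$, for some polynomial $T$.

Approximate $\sigma$ weakly by measures $\sigma_m=m^{-1}\sum_l\delta_{t_l}$ with $t_l\in E_0$. Then $\Psi_{\sigma_m}(z)\to\Psi_\sigma(z)$. The principle of descent and the continuity of $\Psi_\sigma$ give $\Psi_{\sigma_m}\le\Psi_\sigma+\epsilon$ on $K$ for large $m$. Fix a large $m$, and let $P_0$ be $\prod_l(\zeta-t_l)$ times a sufficiently long Taylor polynomial of $e^{mT}$. Then

$$m^{-1}\log|P_0|\le\omega+3\epsilon\ \text{ on }K,\qquad m^{-1}\log|P_0(z)|\ge\omega(z)-3\epsilon.$$

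The polynomial $P=\pi_EP_0^{\lceil\log n/(2m)\rceil}$ has degree $O(\log n)$, which is eventually below $r$. Since $\|P_0\|_{K_n}\to\|P_0\|_K$, we have $\|P\|_*^2\le Cn^{4\epsilon}$ and $|P(z)|^2\ge n^{\omega(z)-3\epsilon}/C$. As $\epsilon$ is arbitrary, the upper bound follows.

*Lower bound.* Let $\omega(z)<1$. Theorem 1(iii), the bound just proved and (6) give

$$\int|P_z|^2dH_p+\|P_z\|_{E_0}^2\le n^{-\omega(z)+o_P(1)}.$$

For small $\epsilon>0$, the compact set $\{\omega\le1-\epsilon\}$ contains $z$ and eventually lies in $K_n$. Apply the maximum principle to $\log|P_z|^2$ on $\{0<\omega<1-\epsilon\}$. Since $P_z(z)=1$,

$$0\le(1-\epsilon-\omega(z))\log\|P_z\|_{E_0}^2+\omega(z)\log\|P_z\|_{K_n}^2.$$

Letting $\epsilon\to0$ gives $\|P_z\|_{K_n}^2\ge n^{1-\omega(z)-o_P(1)}$. Also $\int|f_z|dH_p=O_P(1)$, so (8) yields $\|f_z'\|_{K_n}\ge n^{1-\omega(z)-o_P(1)}$.

The polynomial $f_z$ agrees with $1/(t-z)$ to first order at each atom. By (18), $\nabla\hat s_r(z)=\nabla\hat L(f_z)$. Moreover,

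$$q_r(z)\hat s_r(z)=-\hat L\Big(\frac{q_r(t)-q_r(z)}{t-z}\Big).$$

So $\hat s_r(z)-s_p(z)$ is a ratio of two polynomials of the kind allowed in Lemma 4, with denominator $\hat D(r-1)q_r(z)$. The numerator is nonzero because $\hat s_r(z)$ is a nonconstant function of the moments. Lemma 4 and (10) now give

$$n^{-1}\|f_z'\|_{K_n}\lesssim\|\nabla\hat s_r(z)\|\lesssim|\hat s_r(z)-s_p(z)|.$$

This is the required lower bound.

*Proof of Theorem 3(ii).* Choose $\epsilon>0$ with $2\theta^*r\le(1-\epsilon)\log n$ for large $n$. The Bernstein–Walsh inequality says that $|P_z|\le\|P_z\|_{E_0}e^{rg_{E_0}}$. With (6) and Lemma 1, it gives

$$\int P_z^2dH_p\ge C^{-1}r^{-2}e^{-2rg_{E_0}(z)},\qquad n^{-1}\|P_z\|_{K_n}^2\le n^{-\epsilon+o(1)}\int P_z^2dH_p.$$

Here $P_z$ is real and $t-z$ has constant sign on $E$. So the first term of (17) has modulus at least $C^{-1}\int P_z^2dH_p$. Eventually $z\in K_n$, so $\|P_z\|_{K_n}\ge1$, and the second term of (17) is negligible by the second inequality. The first inequality and $g_{E_0}(z)>0$ finish the proof. ∎

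### 6.6 Proof of Theorem 4

In case (ii), let $Q=0$ on $E_0$ and $Q=\theta$ on $K\setminus E_0$. In case (i), let $Q=0$ on $K$ and multiply $\|\cdot\|_*$ by $\sqrt n$. Theorem 1(iii) is unaffected when $\Lambda_r$ is rescaled accordingly. Let $\mu$ be the claimed limit, which is the equilibrium measure in the external field $Q$.

The weight $e^{-Q}$ is upper semicontinuous and positive on a set of positive capacity. By Saff and Totik [14, Sects. I.1, I.3, III.1 and III.2], there is a constant $\tau$ with the following properties.

1. We have $\Psi_\mu+\tau\le Q$ on $K$ outside a set of capacity zero, and $\Psi_\mu+\tau\ge Q$ on the support of $\mu$. These conditions characterize $\mu$ among probability measures on $K$ of finite energy.
2. If $\deg P\le r$, then $|P|\le\|e^{-rQ}P\|_K\,e^{r(\Psi_\mu+\tau)}$ on $\mathbb C$.
3. The monic weighted Fekete polynomials $T_j$ have their zeros in $K$, with limiting distribution $\mu$, and $\|e^{-jQ}T_j\|_K^{1/j}\to e^{-\tau}$.

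By (4) and Lemma 1, $\|P\|_{K_n}=e^{o(r)}\|P\|_K$ uniformly for $\deg P\le r$. It follows that

$$\|e^{-rQ}P\|_K\le e^{o(r)}\|P\|_*.\tag{19}$$

For $\theta>0$ this also uses (6), which applies because $r=O(\log n)$. If $\pi_E$ divides $P$, then conversely $\|P\|_*\le e^{o(r)}\|e^{-rQ}P\|_K$. For $\theta=\infty$ this uses $\|P\|_{K_n}\le e^{Cr}\|P\|_{E_0}$.

Put $T=\pi_ET_{r-\deg\pi_E}$, so that $\|T\|_*\le e^{-r\tau+o(r)}$. Property 2 at infinity and (19) give $\|q_r\|_*\ge e^{-r\tau-o(r)}$. The first claim of Theorem 1(iii) therefore yields $\|q_r\|_*=e^{-r\tau+o_P(r)}$. By Property 2,

$$r^{-1}\log|q_r|\le\Psi_\mu+o_P(1)\quad\text{uniformly on }\mathbb C.\tag{20}$$

The second claim of Theorem 1(iii), tested with $T/T(z)$, gives

$$r^{-1}\log|q_r(z)|\ge r^{-1}\log|T(z)|-o_P(1)\quad\text{for each }z\notin I.$$

By Property 3, $r^{-1}\log|T|\to\Psi_\mu$ in $L^1_{\rm loc}$.

Fubini's theorem now shows that every subsequence has a further subsequence along which, almost surely, $r^{-1}\log|q_r|\to\Psi_\mu$ almost everywhere and the error in (20) tends to zero. Subharmonic functions that are locally uniformly bounded above and converge almost everywhere to $\Psi_\mu$ also converge in $L^1_{\rm loc}$. Taking Laplacians gives $\hat\nu_r\to\mu$ vaguely. All these measures have mass one, so the convergence is weak. This proves both limits.

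It remains to describe $\mu_\theta$ for $\theta<\infty$. The subharmonic function $\Psi_\mu+\tau$ is at most $\theta$ in $\operatorname{int}K$. On each component it is therefore constant or strictly below $\theta$. In the first case the component carries no mass. In the second, Property 1 shows that it carries no mass outside $E_0$. So $\mu_\theta$ is carried by $E_0\cup\partial K$.

If $\mu_\theta(E_0)=1$, minimality forces $\mu_\theta=\mu_{E_0}$. By Property 1, this happens exactly when $g_{E_0}\le\theta$ on $K$, that is, when $\theta\ge\theta^*$. Otherwise $\mu_\theta(\partial K)>0$. Since $\partial K\cap\mathbb R$ is finite and $\mu_\theta$ has no atoms, this mass lies off the real line. ∎
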